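# Near-Optimal Rawlsian Fairness Is Asymptotically Free in Uniform Random Planar Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ individuals, placed independently and uniformly in a square, are allocated to $n$ shelters of unit capacity, which are either placed in the same way or evenly spread. We prove that, with probability tending to one, a single allocation minimizes both the longest and the average trip up to factors $1+o(1)$. More generally, every allocation can be replaced by one whose longest trip is within a factor $1+o(1)$ of the Rawlsian optimum, at a vanishing relative loss in the mean, in Gini-based measures and in each fixed conditional $\beta$-mean. We then let the shelters be located anywhere in the plane before the individuals' positions are known. We construct one two-stage strategy that is asymptotically optimal ex post, ex ante and in the utilitarian sense, and whose second-stage decision is exactly Rawlsian-optimal. In this model, the price of fairness of Gutjahr's recursive ex-ante policy therefore tends to zero. For a prescribed shelter layout, the price of an exactly Rawlsian-optimal allocation remains open.

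**Keywords:** Equity, price of fairness, stochastic optimization, location-allocation, random matching

## 1 Introduction

A planner who assigns people to facilities may minimize the average distance, or may follow [Rawls, 1971] and minimize the distance of the worst-off person. The relative increase in average cost caused by the second choice is the *price of fairness* [Bertsimas et al., 2011]. Under uncertainty, the Rawlsian objective itself splits in two. The *ex-post* objective is the expected maximum of the costs, and the *ex-ante* objective is the maximum of the expected costs.

[Gutjahr, 2021] carried both objectives over to multistage decisions. He showed that an ex-ante optimal plan may later be abandoned, and proposed the time-consistent *recursive ex-ante* (REA) policy. In his shelter application, the price of fairness of the allocation can grow linearly with the number of population nodes. On small random Euclidean instances of the two-stage problem, however, he observed moderate prices that fell with the instance size. The typical price of fairness, and the price for the full two-stage problem, were examined only numerically. Behind both lies a basic question: in a large typical instance, does the planner have to choose among the three objectives at all?

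We answer this question for $n$ independent uniform individuals in a square of area $n$, and $n$ shelters of unit capacity. As there is no spare capacity, local surpluses must be passed on over all length scales. The best average trip then has order $(\log n)^{1/2}$, and the best longest trip has order $(\log n)^{3/4}$. These orders leave room for a price of fairness as large as $(\log n)^{1/4}$. We prove the following.

- For random or evenly spread shelters, with probability tending to one, *every* allocation can be made Rawlsian-optimal up to a factor $1+o(1)$. For all $k$ at once, the sum of the $k$ longest trips grows by only a vanishing fraction of the optimal total distance (Theorem 1).
- If the shelters may first be located anywhere in the plane, one strategy is optimal up to factors $1+o(1)$ for the ex-post, the ex-ante and the utilitarian objective. Its allocation is exactly Rawlsian-optimal in every scenario, so the planner has no reason to revise it (Theorem 2).
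- In this two-stage model, the REA policy has price of fairness $O((\log n)^{-1/42})$ (Corollary 2).

The main idea is a symmetry argument. When allocations are approximated by flows, the Rawlsian optimum is governed by the flux per unit length across closed paths. An open path can be closed by the best path back. Reversing a path changes the sign of its flux, and the random imbalance of supply and demand is nearly symmetric in sign. By concentration, the best paths in the two directions are therefore almost equally good, so typical open paths are hardly more demanding than closed ones. This lets us keep a cheap flow on almost all of the square and repair it on the rest.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 translates between allocations and flows, and Section 5 carries out the repair. Sections 6 and 7 treat the allocation problem and the two-stage problem. Section 8 lists what remains open.

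## 2 Related Literature

Worst-case bounds on the price of fairness go back to [Bertsimas et al., 2011]. [Glazner and Leshem, 2026] obtain a vanishing price of max-min fairness in models with independent utilities, which have no geometry. Approximating many equitable objectives at once through sums of the largest costs is the approach of [Goel and Meyerson, 2006].

The order of the average trip in our model is due to [Ajtai et al., 1984], and that of the longest trip to [Leighton and Shor, 1989]. For squared distances, the leading constant was predicted by [Caracciolo et al., 2014] and proved by [Ambrosio et al., 2019]. [Armegioiu et al., 2026] determine it on the torus for every finite power, including linear cost, and [Huang et al., 2026] treat linear cost in the square. For the longest trip, [Cheng et al., 2026] develop a geometrically linear approximation; see also [Otto et al., 2025]. These results concern one objective at a time. We need none of the leading constants.

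The closest question involving both objectives is the "ultimate matching conjecture" of [Talagrand, 2021]. Its symmetric case asks for a matching with a tail bound that implies both orders of magnitude. That is a statement up to constant factors, which does not give a vanishing price of fairness. To our knowledge, simultaneous optimality up to factors $1+o(1)$ has not been shown before.

Several tools are borrowed. We use the dyadic transport of [Ajtai et al., 1984], the Poisson equation as in [Caracciolo et al., 2014, Ambrosio et al., 2019], and the interpolation of [Dacorogna and Moser, 1990]. The duality between planar flows and paths appears in [Hassin, 1981, Strang, 1983], and the extension formula in [McShane, 1934]. Proposition 8 adapts Lipschitz truncation [Acerbi and Fusco, 1984, Müller, 1999].

## 3 Problem Formulation

Let $L=\sqrt n$, $Q=[0,L]^2$ and $\tau=\log n$. The positions $X=(X_1,\dots,X_n)$ of the individuals are independent and uniform in $Q$.

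We identify point sets with their counting measures. A *coupling* of two measures of equal mass is a measure $\pi$ on pairs $(x,y)$ with these marginals. Its *width* is the essential supremum of $|x-y|$, and its *cost* is $\int|x-y|\,d\pi$. When couplings are composed along a common marginal, widths and costs are subadditive.

**Definition 1.** A shelter layout $Y=(Y_1,\dots,Y_n)\in Q^n$ is *random* if it is an independent copy of $X$. It is *even* if it is deterministic and has a coupling of width at most 10 with Lebesgue measure on $Q$.

Square grids are even, and even layouts exist for all $n$. An *allocation* is a permutation $\sigma$, with costs $f_i(\sigma)=|X_i-Y_{\sigma(i)}|$. The Rawlsian and the utilitarian optimum are
$$r^*=\min_\sigma\max_i f_i(\sigma),\qquad u^*=\min_\sigma\frac1n\sum_i f_i(\sigma).$$
We use the following known bounds [Ajtai et al., 1984, Leighton and Shor, 1989]; see also [Talagrand, 2021, Ch. 4]. For both kinds of layout,
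$$c\sqrt\tau\le \mathbb E u^*\le C\sqrt\tau,\qquad \mathbb P(r^*>C\tau^{3/4})\le Cn^{-10}. \tag{1}$$
For even layouts, also $\mathbb E r^*\ge c\tau^{3/4}$.

Write $f_{(1)}\ge\dots\ge f_{(n)}$ for the sorted costs, and $S_k(f)=f_{(1)}+\dots+f_{(k)}$.

**Definition 2.** An aggregation function is *$\kappa$-moderate* if it has the form $\mathcal I(f)=\sum_k w_kf_{(k)}$ with $\kappa/n\ge w_1\ge\dots\ge w_n\ge0$ and $\sum_kw_k=1$.

Examples are the mean ($\kappa=1$), the mean plus $\lambda\in[0,1/2]$ times Gini's mean absolute difference ($\kappa=2$), and the conditional $\beta$-mean, which averages the $\lceil\beta n\rceil$ largest costs ($\kappa=1/\beta$). Each such function is at least the mean. With $w_{n+1}=0$ we have $\mathcal I=\sum_k(w_k-w_{k+1})S_k$. Hence, for $a\ge0$,
$$S_k(f)\le S_k(g)+a\ \text{ for all }k\quad\Longrightarrow\quad \mathcal I(f)\le\mathcal I(g)+\kappa a/n. \tag{2}$$

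**Example 1.** Euclidean distances alone do not make fairness cheap. Take a regular polygon with unit sides and vertices $P_0,\dots,P_{n+1}$, where $n\ge4$. Put individuals at $P_0,\dots,P_{n-1}$ and shelters at $P_1,\dots,P_n$. Then $r^*=1$. If all trips are to be shorter than $\sqrt3$, everybody must move one step, and the total distance is $n$. Moving only the first individual, to $P_n$, costs less than 2. $\bowtie$

For $t\ge0$ we measure the excess over $t$ of a vector, a coupling and a vector field by
$$H_t(f)=\sum_i(f_i-t)^+,\qquad H_t(\pi)=\int(|x-y|-t)^+d\pi,\qquad H_t(j)=\int_Q(|j|-t)^+.$$
Composing $\pi$ with another coupling increases $H_t$ by at most the cost of that coupling. Moreover,
$$S_k(f)=\min_{t\ge0}\,[kt+H_t(f)],\qquad H_t\le H_{mt}+(m-1)H_0\quad(m\ge1). \tag{3}$$

Throughout, we fix $\delta\in(0,1/42]$ and set
$$A=\tau^\delta,\qquad \Lambda=A^7\sqrt\tau\le\tau^{2/3}.$$
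The positive constants $c,C$ depend at most on $\delta$, and $n$ is sufficiently large. An event is *likely* if it has probability $1-O(\tau^{-2})$, and *very likely* if it has probability $1-O(n^{-10})$.

## 4 Allocations and Flows

Halve $Q$ repeatedly, by vertical and horizontal cuts in turn. The resulting rectangles are *boxes*. A box $B$ has area $|B|$ and halves $B^+,B^-$, and contains $N(B)$ individuals. The boxes with area in $[\tau^{10},2\tau^{10})$ are *cells*.

Let $\rho_X$ be the density that equals $N(B)/|B|$ on each cell $B$. Define $\rho_Y$ likewise for a random layout, and put $\rho_Y=1$ for an even one. The *imbalance* is $\xi=\rho_X-\rho_Y$.

**Proposition 1.** It is very likely that $\|\rho_X-1\|_\infty\le\tau^{-4}/2$, and that $X$ has a coupling with $\rho_X$ of width at most $C\sqrt\tau\log\tau$ and cost at most $Cn\log\tau$.

*Proof.* By Bernstein's inequality and a union bound, it is very likely that
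$$\big|N(B)-|B|\big|\le C\sqrt{\tau|B|}+C\tau\quad\text{for all boxes with }|B|\ge1. \tag{4}$$
This gives the bound on $\rho_X$.

Starting from the cells, refine level by level until the boxes have area in $[1,2)$. In a nonempty box $B$, a monotone rearrangement of the divided coordinate turns the uniform measure of mass $N(B)$ into the uniform measures of masses $N(B^\pm)$ on the halves. It moves no point farther than
$$\sqrt{|B|}\;|N(B^+)-N(B^-)|\,/\,N(B).$$
This is at most $C\sqrt\tau$, by (4) if $|B|$ exceeds a large multiple of $\tau$, and trivially otherwise. There are $O(\log\tau)$ levels, and a final move of length at most 3 reaches the points $X_i$. This bounds the width.

The cost is at most $3n+\sum_B\sqrt{|B|}\,|N(B^+)-N(B^-)|$. Since $\mathbb E|N(B^+)-N(B^-)|\le\sqrt{|B|}$, each level contributes at most $n$ in expectation. Changing one $X_i$ changes the sum by at most $C\tau^5$. The bounded differences inequality completes the proof. $\square$

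We call these couplings, and the one in Definition 1, the *smoothing couplings*.

**Definition 3.** A *flow* for a bounded function $\zeta$ on $Q$ with integral zero is a bounded measurable field $j:Q\to\mathbb R^2$ such that $\int_Qj\cdot\nabla\varphi=-\int_Q\zeta\varphi$ for all Lipschitz functions $\varphi$. Thus $\operatorname{div}j=\zeta$, and nothing crosses $\partial Q$.

**Proposition 2.** Let $\pi$ be a coupling of densities $\rho,\rho'$ on $Q$ that are uniformly within $\tau^{-4}$ of 1. There is a flow $j$ for $\rho-\rho'$ with
$$H_t(j)\le H_t(\pi)+C\big(n+H_0(\pi)/\tau\big)\qquad(0\le t\le2\tau).$$
If $\pi$ has width $r\le\tau^2$, then also $\|j\|_\infty\le r+5$.

*Proof.* Extend $\pi$ and $\zeta=\rho-\rho'$ to the plane by repeated reflection in the sides of $Q$. The vector measure
$$J=\int\!\!\int_0^1(y-x)\,\delta_{x+s(y-x)}\,ds\,d\pi(x,y)$$
has divergence $\zeta$. Let $k$ be the uniform probability density on the disc of radius $\tau^4$ about the origin, and put
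$$j(z)=(J*k)(z)+\int\!\!\int_0^1v\,\zeta(z-sv)\,ds\;k(v)\,dv.$$
The second term has divergence $\zeta-\zeta*k$ and norm at most 2. So $\operatorname{div}j=\zeta$. Since $j$ respects the reflections, its restriction to $Q$ is a flow.

Split $\pi=\pi_1+\pi_2$ into the pairs at distance at most $\tau^2$ and the others, and split $J$ accordingly. For each $s$, a pair of $\pi_1$ contributes to $J_1*k$ at $z$ only if $|x-z|\le\tau^4+\tau^2$. Hence $|J_1*k|(z)$ is at most the integral of $|x-y|$ against a measure $\omega_z$ of mass at most
$$(1+\tau^{-4})(1+\tau^{-2})^2\le m:=1+3\tau^{-2}.$$
If the width is $r\le\tau^2$, this gives $|j|\le mr+2\le r+5$.

In general, $(|J_1*k|(z)-mt)^+\le\int(|x-y|-t)^+d\omega_z$. Integration over $z\in Q$ gives $H_{mt}(J_1*k)\le H_t(\pi_1)$. By (3),
$$H_t(J_1*k)\le H_t(\pi_1)+3\tau^{-2}H_0(\pi).$$
Finally, $H_0(J_2*k)\le H_0(\pi_2)\le H_t(\pi_2)+t\tau^{-2}H_0(\pi)$. Adding these bounds proves the claim. $\square$

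**Proposition 3.** Suppose that two sets of $n'\le n$ points in $Q$ are coupled with densities $\rho$ and $\rho'$, respectively, by couplings of width at most $\Lambda$ and cost $O(n\log\tau)$. Let both densities be uniformly within $1/\tau$ of 1. If $j$ is a flow for $\rho-\rho'$ with $\|j\|_\infty=O(\tau^{3/4})$, then some allocation between the two sets has costs $f$ with
$$\max_if_i\le\|j\|_\infty+C\Lambda,\qquad H_t(f)\le H_t(j)+Cn\tau^{9/20}\quad(t\ge0).$$

*Proof.* The densities $\rho_s=(1-s)\rho+s\rho'$ solve the continuity equation with the bounded velocity $j/\rho_s$. By the superposition principle [Ambrosio et al., 2008, Theorem 8.2.1], they are the time marginals of a measure on integral curves of this velocity. The endpoints of the curves give a coupling $\pi$ of width at most $\|j\|_\infty/(1-1/\tau)$. By Jensen's inequality and (3),
$$H_t(\pi)\le\int_0^1\!\!\int_Q(|j|-t\rho_s)^+\,dz\,ds\le H_t(j)+n.$$
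Compose $\pi$ with the two given couplings. The result is a fractional allocation $P$ of width at most $\|j\|_\infty+3\Lambda$, with $H_t(P)\le H_t(j)+Cn\log\tau$.

It remains to round $P$ for all $t$ at once. Tile $Q$ by squares of a common side $b\in[\tau^{9/20},2\tau^{9/20}]$. Let $p_{UV}$ be the mass that $P$ sends from square $U$ to square $V$. This matrix has integer row and column sums. By integrality of network flows, each entry can be rounded up or down so that these sums are preserved. Choose an allocation that realizes the rounded matrix.

Every trip from $U$ to $V$ has length within $2b$ of the distance $d_{UV}$ between their centers. So the longest trip exceeds the width of $P$ by at most $4b$, and
$$H_t(f)\le H_t(P)+4bn+\sum_{p_{UV}>0}d_{UV}.$$
The sum has at most $C(n/b^2)(\tau^{3/4}/b)^2$ terms, each at most $C\tau^{3/4}$. It is therefore at most $Cn\tau^{9/20}$. $\square$

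## 5 Capping a Flow

### 5.1 The Reference Flow

Let $j_0$ be the gradient of the solution of the Poisson equation with right-hand side $\xi$ and Neumann boundary conditions. It is a flow for $\xi$ of the form $j_0(z)=\int_QK(z,x)\xi(x)\,dx$. By reflection, the standard bounds for the Green function of a torus give
$$|K(z,x)|\le\frac{C}{|z-x|},\qquad|\nabla_zK(z,x)|+|\nabla_xK(z,x)|\le\frac C{|z-x|^2}. \tag{5}$$
In particular $j_0$ is continuous, and for $d=|z-z'|>0$,
$$|j_0(z)-j_0(z')|\le C\|\xi\|_\infty\,d\log(4L/d). \tag{6}$$

Write $v^\perp=(-v_2,v_1)$ and $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$, so that $(\operatorname{curl}\psi)^\perp=\nabla\psi$. A *path* is an oriented polygonal path $\gamma$ in $Q$ of length $|\gamma|>0$. Its *flux* is $F(\gamma)=\int_\gamma j_0^\perp\cdot dz$. Define
$$R=\sup\{F(\gamma)/|\gamma|:\ \gamma\text{ is closed or has both ends on }\partial Q\}.$$
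This is a seminorm of $\xi$.

**Proposition 4.** The flows for $\xi$ are exactly the fields $j=j_0+\operatorname{curl}\psi$ with $\psi$ Lipschitz and zero on $\partial Q$. Each of them satisfies $\|j\|_\infty\ge R$.

*Proof.* If $j$ is a flow, then $j-j_0$, extended by zero, is bounded and divergence-free in the plane. It is therefore the curl of a Lipschitz function that vanishes outside $Q$. The converse is immediate. Since $j^\perp=j_0^\perp+\nabla\psi$, we have
$$F([y,y'])+\psi(y')-\psi(y)\le\|j\|_\infty|y'-y|$$
for almost every segment in $Q$, and by continuity for every segment. When this is summed along a path in the definition of $R$, the values of $\psi$ drop out. $\square$

**Proposition 5.** (a) For each $z\in Q$ and $s>0$, we have $\mathbb P(|j_0(z)|\ge s)\le4\exp(-cs^2/(\tau+s))$. It is likely that $H_{A\sqrt\tau}(j_0)\le n$.

(b) It is very likely that $\|j_0\|_\infty\le\tau^2$, and that $|j_0(z)-j_0(z')|\le1$ whenever $|z-z'|\le\tau^2$.

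(c) If $W$ is the supremum of $F(\gamma)/|\gamma|$ over a nonempty deterministic family of paths, then $\mathbb P(|W-\mathbb EW|\ge\Lambda)\le2e^{-cA^2}$.

*Proof.* Let $\bar K(z,\cdot)$ be the cellwise average of $K(z,\cdot)$. By (5), $|\bar K(z,x)|\le C/(\tau^5+|z-x|)$. The vector $j_0(z)$ is the centered sum of the $\bar K(z,X_i)$, minus the corresponding sum for $Y$ if the layout is random. The summands are independent and bounded by $b=C\tau^{-5}$. Their variances add up to at most $2\int_Q|\bar K(z,\cdot)|^2\le v:=C\tau$.

Bernstein's inequality gives the tail bound in (a). Integrating it yields $\mathbb EH_{A\sqrt\tau}(j_0)\le Cn\tau e^{-cA^2}$, and Markov's inequality finishes (a).

The second claim of (b) follows from (6) and Proposition 1. The first then follows from the tail bound with $s=\tau^2/2$ at the $O(n)$ integer points of $Q$. Since always $\|j_0\|_\infty\le Cn$, we also get $\mathbb E\|j_0\|_\infty\le C\tau^2$.

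Each ratio $F(\gamma)/|\gamma|$ is an average of components of $j_0$. It is thus a sum of independent centered terms with the same bounds $b$ and $v$. As $\xi$ takes finitely many values, a countable subfamily of paths determines $W$. For such suprema, Talagrand's inequality in the form of [Klein and Rio, 2005] states that
$$\mathbb P(|W-\mathbb EW|\ge s)\le2\exp\Big(-\frac{s^2}{2v+4b\,\mathbb EW+3bs}\Big).$$
Take $s=\Lambda$ and use $\mathbb EW\le C\tau^2$ to obtain (c). $\square$

### 5.2 Sign Symmetry

For a random layout, exchanging $X$ and $Y$ turns $j_0$ into $-j_0$. Even layouts have an approximate version of this symmetry.

**Proposition 6.** Let the layout be even. One can construct, jointly with $X$, a sample $\hat X$ with the same law whose reference flow $\hat\jmath_0$ very likely satisfies $\|j_0+\hat\jmath_0\|_\infty\le1$.

*Proof.* Generate the counts $N$ and $\hat N$ of the two samples from $Q$ down to the cells. In a box $B$, toss $\max(N(B),\hat N(B))$ new fair coins. The first sample sends its $i$-th point to $B^+$ if coin $i$ shows heads, and to $B^-$ otherwise. The second sample does the opposite. Within the cells, place the points independently and uniformly, and label each sample at random. Both samples then have the required law. Their imbalances satisfy
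$$\xi+\hat\xi=\sum_B\frac{\Delta_B}{|B|}\,(1_{B^+}-1_{B^-}),$$
where the sum runs over the boxes larger than cells. Given the earlier levels, $\Delta_B$ is a sum of $|N(B)-\hat N(B)|$ independent signs. By Hoeffding's inequality and (4), it is very likely that $|\Delta_B|\le C\tau^{3/4}|B|^{1/4}$ for all these boxes.

Put $s=\sqrt{|B|}$. Since $1_{B^+}-1_{B^-}$ has integral zero, (5) gives
$$\Big|\int K(z,x)(1_{B^+}-1_{B^-})(x)\,dx\Big|\le\frac{Cs^3}{(s+\operatorname{dist}(z,B))^2}.$$
Over one level, these bounds add up to at most $Cs\tau$. The level therefore contributes at most $C\tau^{7/4}s^{-1/2}$ to $|j_0+\hat\jmath_0|(z)$. As $s\ge\tau^5$ and $s$ grows geometrically, the total is $O(\tau^{-3/4})$. $\square$

The next proposition is the central step. It shows that changing $j_0$ on a very small set brings its maximum down almost to the lower bound $R$.

**Proposition 7.** It is likely that there is a flow $j_1$ for $\xi$ with $\|j_1\|_\infty\le R+4\Lambda$ that equals $j_0$ outside a set of area at most $n/\tau^2$.

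*Proof.* For fixed $x,y\in Q$, let $W(x,y)$ be the supremum of $F(\gamma)/|\gamma|$ over paths from $x$ to $y$. A path from $x$ to $y$ followed by a path back is closed, so
$$\min\{W(x,y),W(y,x)\}\le R.$$
Reversing a path changes the sign of its flux. Hence $W(y,x)$ is obtained from $W(x,y)$ by replacing $j_0$ with $-j_0$. By sign symmetry, exact or as in Proposition 6, their expectations differ by at most 2. Proposition 5(c) now gives
$$\mathbb P\big(\max\{W(x,y),W(y,x)\}>R+3\Lambda\big)\le4e^{-cA^2}. \tag{7}$$

Put $R'=R+4\Lambda$. Let $D$ be the closed set of all $x\in Q$ such that $|F(\gamma)|\le R'|\gamma|$ for *every* path starting at $x$. We first show that $D$ is large.

Fix $x$. Choose a deterministic set $\mathcal N\subset Q$ such that each $y\in Q$ lies within $\max(1,|x-y|/\tau^2)$ of $\mathcal N$. It suffices to take $O(\tau^4)$ points in each of $O(\tau)$ dyadic annuli around $x$. Suppose that the event of Proposition 5(b) holds, that $|j_0(x)|\le\Lambda$, and that the event in (7) occurs for no $y\in\mathcal N$. Let $\gamma$ start at $x$.

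If $|\gamma|\le\tau^2$, then $|j_0|\le\Lambda+1\le R'$ along $\gamma$. Otherwise, extend $\gamma$ to a point of $\mathcal N$ by a segment of length at most $|\gamma|/\tau^2$. Since $R\le\|j_0\|_\infty\le\tau^2$,
$$|F(\gamma)|\le(R+3\Lambda)(1+\tau^{-2})|\gamma|+|\gamma|\le R'|\gamma|.$$
So $x\in D$. The probability that the event of Proposition 5(b) holds and $x\notin D$ is thus at most $C\tau^5e^{-cA^2}$. By Fubini's theorem and Markov's inequality, it is likely that $|Q\setminus D|\le n/\tau^2$.

Now define
$$\psi(y)=\inf\{R'|\gamma|-F(\gamma):\ \gamma\text{ leads from }D\cup\partial Q\text{ to }y\},$$
where paths of length zero are also admitted. A path between two points of $D\cup\partial Q$ has an end in $D$ or both ends on $\partial Q$. In either case $F(\gamma)\le R'|\gamma|$. Hence $\psi=0$ on $D\cup\partial Q$. Appending a segment shows that
$$\psi(y')\le\psi(y)+R'|y'-y|-F([y,y'])\qquad(y,y'\in Q).$$
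Therefore $\psi$ is finite and Lipschitz, and $|\nabla\psi+j_0^\perp|\le R'$ almost everywhere. Also $\nabla\psi=0$ almost everywhere on $D$. The flow $j_1=j_0+\operatorname{curl}\psi$ has the required properties. $\square$

### 5.3 Arbitrary Flows

Let $\Omega$ be the likely event on which all of the following hold:

- the conclusions of Proposition 1 for $X$, and for $Y$ if it is random;
- the likely and very likely events in Propositions 5(a), 5(b) and 7;
- $|R-\mathbb ER|\le\Lambda$ and $r^*\le C\tau^{3/4}$.

Compose a Rawlsian-optimal allocation with the smoothing couplings, and apply Propositions 2 and 4. This shows that
$$R\le r^*+\Lambda\le C\tau^{3/4}\quad\text{on }\Omega. \tag{8}$$

**Proposition 8.** On $\Omega$, let $g\in\mathbb R_+^n$, and suppose that some flow $j$ for $\xi$ satisfies
$$H_t(j)\le H_t(g)+O\big(n\log\tau+H_0(g)/\tau\big)\qquad(0\le t\le\tau). \tag{9}$$
Then there is a flow $j'$ for $\xi$ with $\|j'\|_\infty\le R+12\Lambda$ and $H_t(j')\le H_t(g)+Cn\sqrt\tau/A$ for all $t\ge0$.

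*Proof.* We may assume that
$$H_0(j)\le4An\sqrt\tau,\qquad H_t(j)\le H_t(g)+Cn\log\tau\quad(0\le t\le\tau). \tag{10}$$
If $H_0(g)\le3An\sqrt\tau$, this follows from (9). Otherwise, replace $j$ by $j_0$. For $t\le A\sqrt\tau$ we then have $H_t(g)\ge2An\sqrt\tau\ge H_0(j_0)$, and for larger $t$ we have $H_t(j_0)\le n$.

Write $j=j_0+\operatorname{curl}\psi$ as in Proposition 4. We shall spread out the steep parts of $\psi$. Extend $\psi$ to the plane by odd reflection, and $u=|\nabla\psi|$, $|j|$ and $|j_0|$ by even reflection. Let $G$ be the closed set of points $x$ such that the average of $u$ over every disc centered at $x$ is at most $A^3\sqrt\tau$. Since $\int_Qu\le6An\sqrt\tau$, the Hardy–Littlewood maximal inequality gives
$$|Q\setminus G|\le Cn/A^2.$$

Put $\eta=A^{-2}$. For $|v|\le1$, define $T_v(x)=x+\eta\operatorname{dist}(x,G)\,v$. For a function $h$, let $Th(x)$ be the average of $h(T_v(x))$ over $v$ in the unit disc. Each $T_v$ is a bi-Lipschitz bijection of the torus $\mathbb R^2/(2L\mathbb Z)^2$. It fixes $G$ pointwise and has Jacobian at least $1-\eta$. Thus, for every nonnegative, evenly extended $h$,
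$$\int_{Q\setminus G}Th\le\frac1{1-\eta}\int_{Q\setminus G}h. \tag{11}$$

The function $\tilde\psi=T\psi$ is Lipschitz and odd under the reflections, so it vanishes on $\partial Q$. It equals $\psi$ on $G$. Almost everywhere on $G$ we therefore have $\nabla\tilde\psi=\nabla\psi$, and this gradient has norm at most $A^3\sqrt\tau$.

Outside $G$, the chain rule gives $|\nabla\tilde\psi|\le(1+\eta)Tu$. If $d=\operatorname{dist}(x,G)>0$, the disc of radius $\eta d$ about $x$ lies in a disc of radius $2d$ about a point of $G$. Hence $Tu(x)\le4\eta^{-2}A^3\sqrt\tau=4\Lambda$. Altogether, $|\nabla\tilde\psi|\le8\Lambda$.

The flow $\tilde\jmath=j_0+\operatorname{curl}\tilde\psi$ equals $j$ almost everywhere on $G$. Outside $G$, the bound $u\le|j|+|j_0|$ and Jensen's inequality give
$$(|\tilde\jmath|-t)^+\le T\big((|j|-t)^+\big)+|j_0|+T|j_0|+\eta\,Tu.$$
Also $\int_{Q\setminus G}|j_0|\le n+A\sqrt\tau\,|Q\setminus G|\le Cn\sqrt\tau/A$. Using (10) and (11), we obtain
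$$H_t(\tilde\jmath)\le H_t(j)+C\eta An\sqrt\tau+Cn\sqrt\tau/A\le H_t(j)+Cn\sqrt\tau/A.$$

Finally, put $j'=j_1+\operatorname{curl}\tilde\psi$, with $j_1$ from Proposition 7. Then $\|j'\|_\infty\le R+12\Lambda$. The difference $j'-\tilde\jmath=j_1-j_0$ is bounded by $2\tau^2$ and vanishes outside a set of area $n/\tau^2$. So $H_t(j')\le H_t(\tilde\jmath)+2n$. This proves the claim for $t\le\tau$. For $t>\tau$ we have $H_t(j')=0$ by (8). $\square$

## 6 Price of Fairness for a Given Layout

**Theorem 1.** Let the layout be random or even, and let $0<\delta\le1/42$. With probability $1-O((\log n)^{-2})$, for every allocation $\sigma$ there is an allocation $\sigma'$ such that
$$\max_if_i(\sigma')\le r^*+C(\log n)^{1/2+7\delta}$$
and
$$S_k(f(\sigma'))\le S_k(f(\sigma))+Cn(\log n)^{1/2-\delta}\qquad(k=1,\dots,n).$$

*Proof.* Work on $\Omega$. Compose $\sigma$ with the smoothing couplings. Proposition 2 gives a flow satisfying (9) with $g=f(\sigma)$. Apply Proposition 8 and then Proposition 3, noting that $\tau^{9/20}\le\sqrt\tau/A$. We obtain an allocation $\sigma'$ with longest trip at most $R+C\Lambda$ and
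$$H_t(f(\sigma'))\le H_t(f(\sigma))+Cn\sqrt\tau/A\qquad(t\ge0).$$
The claims follow from (8) and (3). $\square$

The proof also shows that $r^*\le R+C\Lambda$ on $\Omega$. By (1), the complement of a likely event contributes $O(1)$ to $\mathbb Er^*$. Together with (8), this gives
$$r^*,\ \mathbb Er^*,\ R\ \text{ and }\ \mathbb ER\ \text{ differ by at most }C\Lambda\text{ on }\Omega. \tag{12}$$

**Corollary 1.** Under the assumptions of Theorem 1, put $\varepsilon_n=(\log n)^{-1/4+8\delta}$. With probability tending to one, every $\kappa$-moderate $\mathcal I$ satisfies
$$\min\Big\{\mathcal I(f(\sigma)):\ \max_if_i(\sigma)\le(1+\varepsilon_n)r^*\Big\}\le\big(1+C\kappa(\log n)^{-\delta}\big)\min_\sigma\mathcal I(f(\sigma)).$$
In particular, the cheapest allocation within a factor $1+\varepsilon_n$ of the Rawlsian optimum has price of fairness $O((\log n)^{-\delta})$.

*Proof.* For even layouts, $\mathbb Er^*\ge c\tau^{3/4}$ and (12) give $\mathbb ER\ge c\tau^{3/4}$. For random layouts, $\mathbb ER$ is at least as large, by Jensen's inequality applied to $\rho_Y$. In both cases (12) gives $r^*\ge c\tau^{3/4}$ on $\Omega$, so that $C\Lambda\le\varepsilon_nr^*$.

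Moving one point changes $u^*$ by $O(n^{-1/2})$. By (1) and the bounded differences inequality, $u^*\ge c\sqrt\tau$ with probability tending to one. Now apply Theorem 1 and (2) to a minimizer of $\mathcal I$, whose value is at least $u^*$. $\square$

The cheapest such allocation is easy to compute. One solves a bottleneck assignment problem, deletes all pairs at distance greater than $(1+\varepsilon_n)r^*$, and solves a minimum-cost assignment problem.

## 7 An Application to Two-Stage Location-Allocation

A *strategy* $Z$ first chooses $n$ shelter sites anywhere in $\mathbb R^2$. After observing $X$, it chooses an allocation by a measurable, possibly randomized rule. Let $f(Z)$ be the resulting cost vector. The global ex-post and ex-ante objectives of [Gutjahr, 2021], for the Rawlsian measure, become
$$\operatorname{post}(Z)=\mathbb E\max_if_i(Z),\qquad\operatorname{ante}(Z)=\max_i\mathbb Ef_i(Z).$$

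Fix an even layout $Y$, and let $r^*$ refer to it. Put $\theta=\Lambda\log\tau$ and $a=\mathbb Er^*+\theta$.

**Definition 4.** For a $\kappa$-moderate function $\mathcal I$, we define two strategies.

- The *tolerant strategy* uses $Y$. It minimizes $\mathcal I$ among the allocations whose longest trip is at most $r^*+\theta$.
- The *exact strategy* moves a shelter of $Y$ closest to the corner $(0,0)$ to the point $p=-(a/\sqrt2)(1,1)$, at distance $a$ from $Q$. It minimizes the longest trip exactly, and minimizes $\mathcal I$ among the allocations that do so.

In both, remaining ties are broken uniformly at random.

The displaced shelter replaces the tolerance. It raises the Rawlsian optimum just enough to leave room for an efficient allocation of everybody else. The exact strategy is time-consistent in the sense that its planned allocation remains Rawlsian-optimal once the scenario is known.

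**Theorem 2.** Let $0<\delta\le1/42$, let $\mathcal I$ be $\kappa$-moderate, and let $Z^*$ be the tolerant or the exact strategy. For every strategy $Z$,
$$\operatorname{post}(Z^*)\le\operatorname{post}(Z)+C(\log n)^{1/2+7\delta}\log\log n,$$
$$\mathbb E\,\mathcal I(f(Z^*))\le\mathbb E\,\mathcal I(f(Z))+C\kappa(\log n)^{1/2-\delta}.$$
If $\mathcal I$ is the mean, then also
$$\operatorname{ante}(Z^*)\le\operatorname{ante}(Z)+C(\log n)^{1/2-\delta}.$$
Moreover, $\operatorname{post}(Z)\ge c(\log n)^{3/4}$, and the other two objectives are at least $c(\log n)^{1/2}$. For fixed $\kappa$, all relative errors therefore tend to zero.

*Proof.* Take $\hat X$ from Proposition 6. Let $\Omega'$ be the likely event on which $\Omega$ holds, $\hat X$ satisfies the conclusions of Proposition 1, and $\|j_0+\hat\jmath_0\|_\infty\le1$. Both strategies always have longest trip at most $r^*+a+10$. By (1), the complement of $\Omega'$ contributes $O(1)$ to their objectives.

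*Comparison with $Z$.* Run $Z$ on $X$ and on $\hat X$, obtaining cost vectors $f$ and $\hat f$ with the same law. Pair the individuals who are sent to the same shelter, and let $2g_i$ be the distance from $X_i$ to its partner. By the triangle inequality and the subadditivity of each $S_k$,
$$\max_ig_i\le\tfrac12\big(\max_if_i+\max_i\hat f_i\big),\qquad\mathcal I(g)\le\tfrac12\big(\mathcal I(f)+\mathcal I(\hat f)\big). \tag{13}$$

On $\Omega'$, compose the pairing with the smoothing couplings. Proposition 2 gives a flow $j_2$ for $\rho_X-\rho_{\hat X}=\xi-\hat\xi$. Then
$$j=\tfrac12(j_2+j_0+\hat\jmath_0)$$
is a flow for $\xi$. It satisfies (9), because $H_t(j)\le\frac12H_{2t}(j_2)+n$.

We also have $R\le\max_ig_i+\Lambda$ on $\Omega'$. This follows from Propositions 2 and 4 if $\max_ig_i\le\tau$, and from (8) otherwise. Taking expectations and using (12) and (13), we get
$$\operatorname{post}(Z)\ge\mathbb Er^*-C\Lambda. \tag{14}$$
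Let $j'$ be the flow that Proposition 8 provides for $g$ on $\Omega'$.

*The tolerant strategy.* By definition $\operatorname{post}(Z^*)\le\mathbb Er^*+\theta$, so (14) gives the first claim. On $\Omega'$, Proposition 3 turns $j'$ into an allocation with longest trip at most $R+C\Lambda\le r^*+\theta$. This allocation is admissible for $Z^*$. By (2) and (3),
$$\mathcal I(f(Z^*))\le\mathcal I(g)+C\kappa\sqrt\tau/A\quad\text{on }\Omega'. \tag{15}$$
Taking expectations and using (13) gives the second claim.

*The exact strategy.* Let $Y_*$ be the original site of the displaced shelter, so that $|Y_*|\le10$. Let $X_*$ be an individual closest to $p$. For $x\in Q$,
$$a+|x|/\sqrt2\le|x-p|\le a+|x|.$$
On $\Omega'$, the smoothing coupling shows that some individual lies within $C\sqrt\tau\log\tau$ of the corner. Hence $|X_*|\le C\sqrt\tau\log\tau$ and $a\le|X_*-p|\le a+\Lambda$.

Remove $X_*$ and $Y_*$ from their smoothing couplings. Each removal deletes one unit of mass from the corresponding density, and this mass lies in $Q_0=[0,A\sqrt\tau]^2$. Rearranging mass within $Q_0$ couples the two remaining sets of $n-1$ points with
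$$\rho_X-1_{Q_0}/|Q_0|\qquad\text{and}\qquad1-1_{Q_0}/|Q_0|.$$
These couplings have width at most $\Lambda$ and cost $O(n\log\tau)$. The two densities are within $1/\tau$ of 1, and their difference is still $\xi$.

Proposition 3 therefore turns $j'$ into an allocation of the remaining individuals whose longest trip is at most $R+C\Lambda$. By (12), this is at most $a$. Complete the allocation by sending $X_*$ to $p$. Its longest trip is then $|X_*-p|$, which is exactly optimal because somebody must go to $p$. The allocation is thus admissible for $Z^*$. The added trip increases each $H_t$ by at most $\tau$, so (15) holds again. Furthermore, $\operatorname{post}(Z^*)\le a+\Lambda+O(1)$. The first two claims follow as before.

*The remaining claims.* Both strategies treat the individuals symmetrically, so $\operatorname{ante}(Z^*)$ equals the expected mean cost of $Z^*$. For any $Z$, the value $\operatorname{ante}(Z)$ is at least the expected mean cost of $Z$. This gives the third claim.

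The lower bound on $\operatorname{post}(Z)$ follows from (14). The second claim, applied to the tolerant strategy and the mean, shows that every $Z$ has expected mean cost at least $\mathbb Eu^*-C\tau^{1/2-\delta}\ge c\sqrt\tau$. This gives the other two lower bounds. $\square$

In its second stage, the REA policy of [Gutjahr, 2021] minimizes the longest trip and breaks ties by total distance. In its first stage, it chooses a layout minimizing the ex-ante objective under this rule.

**Corollary 2.** In the model of this section, the optimal value of the REA problem is within a factor $1+O((\log n)^{-1/42})$ of the global ex-ante optimum. Every optimal REA solution has price of fairness $O((\log n)^{-1/42})$, measured against the smallest expected mean cost over all two-stage strategies.

*Proof.* Almost surely, two allocations with different cost vectors have different total distances. Indeed, for $y\ne y'$, the level sets of $x\mapsto|x-y|-|x-y'|$ have area zero. Further tie-breaking is therefore irrelevant, and the exact strategy for the mean uses the second-stage rule of REA. Its layout is one of those over which REA optimizes. Apply Theorem 2 with $\delta=1/42$. The ex-ante objective of the exact strategy equals its expected mean cost, and the expected mean cost of any strategy is at most its ex-ante objective. Both claims follow. $\square$

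## 8 Conclusions

For uniformly distributed individuals and unit-capacity shelters without spare capacity, a nearly optimal cap on the longest trip can be imposed at a vanishing relative cost. This holds for the mean and for every $\kappa$-moderate aggregation function with fixed $\kappa$. When the shelter sites can be chosen freely, one time-consistent strategy asymptotically meets the ex-post, the ex-ante and the utilitarian objective. The rates are small powers of $\log n$, so they give no numerical guarantee for small instances.

Several questions remain.

(i) We have not shown that the tolerance in Corollary 1 can be set to zero. Nor have we bounded the price of fairness of an exact minimizer of the two-stage ex-post objective.

(ii) Our individuals are symmetric before the scenario is drawn, which makes the ex-ante and the utilitarian optimum coincide. Unequal risks would separate them.

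(iii) Spare capacity destroys the sign symmetry behind Proposition 7 and seems to need a further idea.

## References

[Acerbi and Fusco, 1984] Acerbi, E. and Fusco, N. (1984). Semicontinuity problems in the calculus of variations. *Archive for Rational Mechanics and Analysis*, 86:125–145.

[Ajtai et al., 1984] Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4:259–264.

[Ambrosio et al., 2008] Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition.

[Ambrosio et al., 2019] Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173:433–477.

[Armegioiu et al., 2026] Armegioiu, V., Goldman, M., Grotto, F., and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

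[Bertsimas et al., 2011] Bertsimas, D., Farias, V. F., and Trichakis, N. (2011). The price of fairness. *Operations Research*, 59(1):17–31.

[Caracciolo et al., 2014] Caracciolo, S., Lucibello, C., Parisi, G., and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Physical Review E*, 90:012118.

[Cheng et al., 2026] Cheng, X., Otto, F., Palmieri, M., and Wachtel, A. (2026). A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

[Dacorogna and Moser, 1990] Dacorogna, B. and Moser, J. (1990). On a partial differential equation involving the Jacobian determinant. *Annales de l'Institut Henri Poincaré C*, 7:1–26.

[Glazner and Leshem, 2026] Glazner, N. and Leshem, A. (2026). Asymptotic max-min fair allocation with random utilities. arXiv:2609.19319.

[Goel and Meyerson, 2006] Goel, A. and Meyerson, A. (2006). Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323.

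[Gutjahr, 2021] Gutjahr, W. J. (2021). Inequity-averse stochastic decision processes. *European Journal of Operational Research*, 288(1):258–270.

[Hassin, 1981] Hassin, R. (1981). Maximum flow in $(s,t)$ planar networks. *Information Processing Letters*, 13:107.

[Huang et al., 2026] Huang, W., Wang, R., Wu, Y., and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.

[Klein and Rio, 2005] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077.

[Leighton and Shor, 1989] Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187.

[McShane, 1934] McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842.

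[Müller, 1999] Müller, S. (1999). A sharp version of Zhang's theorem on truncating sequences of gradients. *Transactions of the American Mathematical Society*, 351:4585–4597.

[Otto et al., 2025] Otto, F., Palmieri, M., and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

[Rawls, 1971] Rawls, J. (1971). *A Theory of Justice*. Harvard University Press.

[Strang, 1983] Strang, G. (1983). Maximal flow through a domain. *Mathematical Programming*, 26:123–143.

[Talagrand, 2021] Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*. Springer, 2nd edition.
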